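# On the Structure and Recognition of Finite Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Many convergence guarantees for decentralized gradient play are proved for Markov potential games (MPGs). This class is defined by an identity over all policies, which does not reveal which rewards and transitions belong to it. We classify MPGs among finite discounted stochastic games whose policies are stationary, randomized and observe the full state.

We first show that, when every state is reachable, a potential for one initial distribution already yields a common reward that serves as a potential from every state. Three definitions used in the literature therefore agree. We then show that a game is an MPG if and only if each agent's reward is the sum of a common reward, a shaping term, and an explicit product term supported on the states that the agent cannot influence. For almost every transition kernel on at least two states, the last term is absent.

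The classification gives a deterministic recognition algorithm that is polynomial in the size of the game tables. The reduction to a common reward extends to approximate potentials. In contrast, the smallest approximation error is NP-hard to estimate within a factor $2^{|\mathcal S|^{1-\epsilon}}$, where $\mathcal S$ is the state space and $\epsilon>0$ is fixed.

## 1 Introduction

Agents that run policy gradient independently in a stochastic game need not approach an equilibrium. A major exception is the Markov potential game, in which one function records the gain from every unilateral deviation. Convergence has been established in this class for projected gradient play [11, 20, 4] and for natural gradient play [6, 18]. Zhang, Mei, Dai, Schuurmans and Li [19] give rates for softmax gradient play and natural gradient play, with and without log-barrier regularization. They list the restriction to MPGs as the first limitation of their results. This paper determines exactly what that restriction is.

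For one-shot games the answer is classical. A game has a potential precisely when each payoff is a common payoff plus a term that ignores the agent's own action [16, 5], and this can be tested on cycles of four deviations [14].

For stochastic games, much less is known. Leonardos et al. [11] show that having a potential game at every state is neither necessary nor sufficient. Sufficient conditions appear in [12, 13, 11, 20], and Guo and Zhang [9] characterize dynamic potential games by identities that the value functions must satisfy at all policies. The class is regarded as rigid [1], which has motivated approximate versions of it [8]. To our knowledge, neither a complete description in terms of rewards and transitions nor a deterministic polynomial-time test has been given.

The literature also uses three different definitions. The potential may be the discounted sum of a stage function [20, 19, 18], an arbitrary function of the policy and the initial state [11, 6, 4], or an arbitrary function of the policy for one initial condition [17]. The distinction matters in proofs. For example, the analysis of natural gradient play in [19] applies the performance difference lemma to the potential, which requires the first definition.

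| Question | One-shot game | Finite discounted stochastic game |
|---|---|---|
| Notions of potential | One | **All three agree if every state is reachable** |
| Form of the rewards | Common payoff + dummy term [16, 5] | **Common reward + shaping + product term on uninfluenced states** |
| Recognition | Four-cycle test [14] | **Deterministic polynomial time** |
| Best approximate potential | Linear program | **Error is NP-hard to approximate** |

*Table 1: Known results for one-shot games, and results of this paper in bold. Policies are stationary, randomized and observe the full state. Running times refer to explicit tables.*

**Our contribution:** We prove the equivalence of the definitions (Theorem 1), classify the MPGs on every transition kernel (Theorem 3), and derive a recognition algorithm (Theorem 5). Theorems 6 and 7 describe what survives for approximate potentials.

Two conclusions follow. First, exact gradient play in an MPG is, iterate by iterate, gradient play in an identical interest game on the same kernel. Second, up to shaping, an agent's reward can depart from the common reward only at states that the agent cannot influence. As an application, a two-state congestion model that is widely used to test MPG algorithms has no exact potential.

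## 2 Problem settings

We consider a stochastic game with agents $N=\{1,\dots,n\}$, $n\ge2$, a finite state space $\mathcal S$, and finite action sets with $|\mathcal A_i|\ge2$. The transition kernel is $P$, the discount factor is $\gamma\in(0,1)$, and the initial distribution is $\rho$. Agent $i$ has reward $r_i:\mathcal S\times\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. Turn-based games are included by duplicating actions. Finite-horizon games are included by adding time to the state and rescaling rewards.

Let $\Pi$ be the set of decentralized stationary policies $\pi=(\pi_1,\dots,\pi_n)$, with $\pi_i:\mathcal S\to\Delta(\mathcal A_i)$. The uniform policy is $\pi^0$. The policy that plays $a$ at every state is $\underline a$. For a function $u(s,a)$, we write $u(s,\pi)$ for its mean under $\pi(\cdot|s)$, and $u_\pi$ for the vector of these means.

Define the row vectors
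$$B(s,a):=e_s^\top-\gamma P(\cdot|s,a).$$
Let $B_\pi=I-\gamma P_\pi$ be the matrix with rows $B(s,\pi)$, and let $G_\pi:=B_\pi^{-1}$. The entry $G_\pi(s,t)$ is the expected discounted number of visits to $t$ from $s$. The value and the advantage of a reward $u$ are
$$V_u^\pi:=G_\pi u_\pi,\qquad A_u^\pi(s,a):=u(s,a)-B(s,a)V_u^\pi .$$
We set $V_i^\pi:=V_{r_i}^\pi$, $J_i(\pi):=\rho^\top V_i^\pi$ and $d_\pi:=(1-\gamma)\rho^\top G_\pi$. Averaging $A_u^\pi(s,a)$ over $a_{-i}\sim\pi_{-i}(\cdot|s)$ gives agent $i$'s *averaged advantage*.

**Definition 1.** (Potentials) Each identity below is required for all $i$, $\pi$ and $\pi'=(\pi_i',\pi_{-i})$.

- A *$\rho$-potential* is a map $\Phi:\Pi\to\mathbb R$ with $J_i(\pi')-J_i(\pi)=\Phi(\pi')-\Phi(\pi)$.
- A *statewise potential* is a map $\Phi:\Pi\to\mathbb R^{\mathcal S}$ with $V_i^{\pi'}-V_i^\pi=\Phi(\pi')-\Phi(\pi)$.
- A *stage potential* is a reward $\phi$ for which $\pi\mapsto V_\phi^\pi$ is a statewise potential.

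Following [19], we call the game an MPG if it has a stage potential.

**Definition 2.** (Dummy and shaping rewards) A reward $u$ is a *dummy for agent $i$* if $V_u^\pi$ does not depend on $\pi_i$. A *shaping reward* [15] has the form $(B\psi)(s,a):=B(s,a)\psi$ with $\psi\in\mathbb R^{\mathcal S}$.

Thus $\phi$ is a stage potential exactly when $r_i-\phi$ is a dummy for $i$, for every $i$. By the Bellman equation $B_\pi V_u^\pi=u_\pi$, a reward has the same value $\psi$ under all policies exactly when it equals $B\psi$.

**Assumption 1.** Every state is reached from $\rho$ with positive probability under $\pi^0$.

This is needed only for statements about $\rho$-potentials. It can be arranged by deleting the states that no policy reaches.

**Remark 1 (Differences from one-shot games).** A reward that ignores $a_i$ need not be a dummy, because agent $i$ may steer toward the states where it is large. One can apply the four-cycle test to whole policies, but there are exponentially many deterministic policies. Moreover, values are not multilinear in randomized policies.

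## 3 Relationship between the three notions of potential

For any game, define
$$\Phi^*(\pi):=\sum_{k=1}^n\Big[V_k^{(\pi_{\le k},\,\pi^0_{>k})}-V_k^{(\pi_{<k},\,\pi^0_{\ge k})}\Big],\qquad \phi^*(s,a):=B(s,a)\,\Phi^*(\underline a).\tag{1}$$
The first formula is the path sum of Monderer and Shapley [14]. The second requires only $O(n|\mathcal A|)$ policy evaluations. Below, $\theta$ denotes the softmax parameters, with $\pi_i(a_i|s)\propto\exp(\theta_{i,s,a_i})$.

**Theorem 1.** (Proof in Appendix B) *Under Assumption 1, the following are equivalent.*

*(a) On some nonempty open set of parameters, $(\nabla_{\theta_1}J_1,\dots,\nabla_{\theta_n}J_n)$ is the gradient of a function.*

*(b) The game has a $\rho$-potential.*

*(c) The game has a statewise potential.*

*(d) The game has a stage potential.*

*In that case the stage potentials are exactly the rewards $\phi^*+B\psi$. The equivalence of (c) and (d) holds without Assumption 1.*

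**Remark 2 (Proof sketch and novelty).** The main step is from (b) to (c). Suppose two agents deviate at two different states. The mixed derivative of $J_i-J_j$ then has two terms, one for each order in which the states can be visited. A $\rho$-potential appears to force only their sum to vanish. We show that a third derivative forces their product to vanish as well. Both terms are then zero, and the conclusion no longer involves $\rho$.

**Corollary 2.** (Proof in Appendix B) *Suppose Assumption 1 holds and the game has a $\rho$-potential. Then every agent's averaged advantages for $r_i$ and for $\phi^*$ coincide. Hence the four exact gradient algorithms of [19] produce the same iterates as in the identical interest game with reward $\phi^*$. If the rewards lie in $[0,1]$, then $|\phi^*|\le 2n/(1-\gamma)$.*

The same applies to any algorithm that sees the rewards only through exact averaged advantages. Guarantees for such algorithms in identical interest games transfer to the weakest definition, once the reward range is replaced by that of $\phi^*$.

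## 4 Classification of Markov potential games

The classification uses two objects that depend only on $P$ and $\gamma$. Put $G:=G_{\pi^0}$ and
$$b_{st}(a):=B(s,a)\,Ge_t .$$
Extend $b_{st}$ multilinearly to profiles $x=(x_1,\dots,x_n)$ of mixed actions. We have $b_{ss}(x)>0$ by Lemma 8. For $t\ne s$, the function $b_{st}$ vanishes at the uniform profile.

If $\pi$ plays $x$ at $s$ and agrees with $\pi^0$ elsewhere, multiplication by $B_\pi$ verifies that
$$G_\pi e_t=Ge_t-\frac{b_{st}(x)}{b_{ss}(x)}\,Ge_s\qquad(t\neq s).\tag{2}$$
The ratio $b_{st}/b_{ss}$ therefore measures how play at $s$ changes the number of visits to $t$.

**Definition 3.** (Influence) For $s\ne t$, write $s\to t$ if $b_{st}\not\equiv0$. Write $s\to_i t$ if $b_{st}(x)/b_{ss}(x)$ depends on $x_i$. Agent $i$ *influences* $t$ if there is a walk
$$s_0\to_i s_1\to\cdots\to s_k=t,\qquad k\ge1 .$$
The set of these states is $\mathcal I_i$.

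The second object concerns returns to the same state. The function $b_{ss}(a)$ is proportional to $1-\mathbb E[\gamma^\tau]$, where $\tau$ is the return time to $s$ when $a$ is played first and $\pi^0$ afterwards.

**Definition 4.** (Return factor) Let $K=K_{i,s}$ be the smallest set of agents containing $i$ for which $b_{ss}$ factors as
$$b_{ss}(a)=f_{i,s}(a_K)\,g(a_{-K}),\qquad f_{i,s}>0 .$$

Lemma 11 shows that $K$ is well defined and that $f_{i,s}$ is unique up to scale. The case $K=N$ is allowed, and a function of $a_{-N}$ is a constant. If $b_{ss}$ does not depend on $a_i$, then $K=\{i\}$ and we may take $f_{i,s}\equiv1$.

**Theorem 3.** (Classification; proof in Appendix C) *A finite discounted stochastic game is an MPG if and only if there are functions $\phi$, $\psi_i$ and $h_{i,s}$ such that, for all $i,s,a$,*
$$r_i(s,a)=\phi(s,a)+\psi_i(s)-\gamma\sum_{t}P(t|s,a)\psi_i(t)+\mathbf 1\{s\notin\mathcal I_i\}\,f_{i,s}(a_{K_{i,s}})\,h_{i,s}(a_{-K_{i,s}}).\tag{3}$$
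*In any such representation, $\phi$ is a stage potential.*

The functions $\phi,\psi_i,h_{i,s}$ are unconstrained, so (3) lists all MPGs on a given kernel. With one state it reduces to the classical decomposition.

**Remark 3 (Proof sketch and novelty).** The task is to find all dummy rewards. Take one, and let $W$ be the set of states where it has a nonzero advantage under some policy. Its value vectors span an affine space of dimension exactly $|W|$. Fixing play at a state $s\in W$ leaves a hyperplane of that space, and the Bellman equation for every choice of agent $i$ at $s$ must define this same hyperplane. These equations are therefore proportional. Unique factorization of polynomials turns the proportionality into the product in (3).

**Corollary 4.** (Proof in Appendix C) *Fix $\gamma\in(0,1)$.*

*(a) For each kernel $P$, the reward profiles of MPGs form a linear space of dimension*
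$$|\mathcal S||\mathcal A|+(n-1)|\mathcal S|+\sum_i\sum_{s\notin\mathcal I_i}\big(|\mathcal A_{-K_{i,s}}|-1\big).$$

*(b) If every agent influences every state, the game is an MPG exactly when all differences $r_i-r_j$ are shaping rewards. For $|\mathcal S|\ge2$, this hypothesis holds for all $P$ outside a closed set of measure zero.*

*(c) A kernel turns every collection of one-shot potential games into an MPG if and only if its transitions do not depend on the actions.*

In the situation of (b), each difference $J_i-J_j$ is constant, so all agents rank all policies in the same way. The sufficiency in (c) is due to [11]. The necessity shows that this condition cannot be weakened without restricting the rewards.

**Remark 4 (Average reward).** Suppose every $P_\pi$ is irreducible and $J_i$ is the long-run average reward, as in [2]. Fix a state $s_0$, replace $B(s,a)$ by $e_s^\top-P(\cdot|s,a)+e_{s_0}^\top$, and take $\rho=e_{s_0}$.

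The stationary distribution satisfies $\nu_\pi^\top B_\pi=e_{s_0}^\top$. Thus $B_\pi v=0$ gives $v(s_0)=0$ and $v=P_\pi v$, and hence $v=0$. So $B_\pi$ is invertible, $\rho^\top G_\pi=\nu_\pi^\top>0$, and $\rho^\top V_i^\pi=J_i(\pi)$. The proofs of Theorems 1 and 3 use no other property of the rows $B(s,a)$. An irreducible average-reward game therefore has a potential exactly when its rewards have the form (3), built from the new rows and with shaping term $B\psi_i$.

### 4.1 Recognition in polynomial time

**Theorem 5.** (Proof in Appendix C) *Suppose $\gamma$ is rational and $P,r_1,\dots,r_n$ are given as explicit rational tables. In deterministic polynomial time one can decide whether the game is an MPG. If it is, one can compute a stage potential and a deterministic Markov perfect equilibrium in polynomial time. One can also decide in polynomial time whether $(w_ir_i)_i$ is an MPG for some weights $w_i>0$.*

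## 5 Approximate potentials

The *error* of a candidate potential is the supremum of the violation of its identity in Definition 1, measured in the maximum norm. Let
$$\alpha_\rho\le\alpha_{\mathcal S}\le\alpha_{\rm stage}$$
be the infimal errors of the three kinds. The middle quantity corresponds to the parameter of Markov $\alpha$-potential games [8], with no regularity imposed on $\Phi$.

As in [19], let $M:=\sup_\pi\max_s1/d_\pi(s)$. We measure direct influence by
$$\sigma_i(t):=\max_{s\ne t,\;a_i}\big|b_{st}(a_i,\pi^0_{-i})\big|,$$
with $\sigma_i(t)=0$ if there is only one state.

**Theorem 6.** (Stability; proof in Appendix D)

*(a) In every finite discounted stochastic game, the reward $\phi^*$ in (1) has error at most $9n\alpha_{\mathcal S}/(1-\gamma)$ as a stage potential. A deterministic optimal policy for $\phi^*$ is a Markov perfect equilibrium up to the same error.*

*(b) There are vectors $\psi_i$ such that, for all $i,t,a$,*
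$$\sigma_i(t)\,\big|(r_i-\phi^*-B\psi_i)(t,a)\big|\le\frac{36\,n\,\alpha_{\mathcal S}}{(1-\gamma)^2}.$$

*(c) If the rewards lie in $[0,1]$ and $M<\infty$, then*
$$\alpha_{\mathcal S}\le\frac{152\,n|\mathcal S|^2M}{(1-\gamma)^{5/2}}\sqrt{\alpha_\rho}.$$
*The exponent $1/2$ cannot be increased.*

Part (a) involves neither the numbers of states and actions nor an exploration constant. Part (b) is a quantitative form of Corollary 4(b): an agent's influence on a state, multiplied by its departure from the common reward there, is controlled by $\alpha_{\mathcal S}$.

Theorems 1 and 5 decide efficiently whether $\alpha_{\mathcal S}=0$. Estimating a positive value is much harder.

**Theorem 7.** (Proof in Appendix E) *Fix $\epsilon\in(0,1)$. It is NP-hard to approximate any of $\alpha_\rho$, $\alpha_{\mathcal S}$, $\alpha_{\rm stage}$ within a multiplicative factor $2^{|\mathcal S|^{1-\epsilon}}$. This holds for two agents with two actions each, rewards in $\{0,1\}$, and $\gamma=1/2$.*

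## 6 Illustrative examples

**A congestion model with two states.** Suppose there are two states, and that at each of them every agent can affect the transition for some actions of the others. For $s\ne t$, the entry $G_\pi(s,t)$ is strictly increasing in $P(t|s,\pi)$. By (2), every agent influences both states. In an MPG we must therefore have $r_i-r_j=B\psi$.

Suppose also that the agents share an action set, and that agents who choose the same action receive the same reward. Under a policy where everyone chooses the same action, $r_i-r_j$ has value zero, so $\psi=0$. Such a game is an MPG only if all rewards are identical.

The congestion experiment with a "safe" and a "distancing" state [11, 6, 4] has these features, and its rewards are not identical. By Theorem 1, it has no exact potential for any initial distribution.

**A nonconstant return factor.** Take two agents with $a_i\in\{1,2\}$ and $\gamma=3/4$. There is one active state $s$, and one absorbing state $z$ with zero rewards. Choose the probability $c(a)$ of staying at $s$ so that $1-\gamma c(a)=a_1a_2/4$. Then $\mathcal I_i=\{z\}$, $K_{i,s}=\{i\}$ and $f_{i,s}(a_i)=a_i$.

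By Theorem 3, the game is an MPG exactly when $(r_1-r_2)(s,\cdot)$ lies in the span of $a_1$, $a_2$ and $a_1a_2$. Starting from identical rewards, a constant bonus to agent 1 at $s$ destroys the potential. The bonus $a_1\mathbf 1\{a_2=2\}$ preserves it, although the resulting one-shot game at $s$ has no potential.

## 7 Discussions and conclusions

For finite games with stationary randomized policies on the full state, MPGs are described completely by (3). When all states are reachable, the choice among the three definitions is immaterial.

The results have three limitations. First, they do not cover policies restricted to local observations, whose parameters are shared between states. Second, the algorithm is polynomial in the explicit tables, which have $|\mathcal A|$ entries per state; succinctly described games are not treated. Third, ordinal potentials are not classified. We also do not know whether the factor $n/(1-\gamma)$ in Theorem 6(a) is necessary.

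## A Some useful lemmas

For $i\ne j$ and a function $F$ on $\Pi$, write
$$\square F:=F(\pi_i',\pi_j')-F(\pi_i',\pi_j)-F(\pi_i,\pi_j')+F(\pi_i,\pi_j),$$
with the other agents' policies fixed. We call the four policies a *rectangle*. All norms are maximum norms.

The first part of the next lemma is the observation behind the line theorem of [3].

**Lemma 8.** *If $\pi'$ agrees with $\pi$ outside $T\subseteq\mathcal S$, then $V_u^{\pi'}-V_u^\pi\in\operatorname{span}\{G_\pi e_t:t\in T\}$. If $T=\{s\}$, then $B(s,\pi')G_\pi e_s>0$.*

*Proof.* The vector $B_\pi(V_u^{\pi'}-V_u^\pi)=B_\pi V_u^{\pi'}-u_\pi$ vanishes outside $T$, by the Bellman equation for $\pi'$.

If $T=\{s\}$, then $B_{\pi'}G_\pi$ equals the identity outside row $s$, so its determinant is $B(s,\pi')G_\pi e_s$. This never vanishes on the connected set of such $\pi'$, and it equals $1$ at $\pi'=\pi$. ∎

The next lemma is the four-cycle argument of [14], with errors.

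**Lemma 9.** *If a candidate statewise potential has error $\alpha$, then $\|\square(V_i-V_j)\|\le4\alpha$ on all rectangles. Conversely, if $\|\square(V_i-V_j)\|\le\delta$ for all $i\neq j$ and all rectangles, then $\Phi^*$ has error at most $(n-1)\delta$. The same holds for $\rho$-potentials, with $J_i$ and $\rho^\top\Phi^*$.*

*Proof.* Both $\square(V_i-\Phi)$ and $\square(V_j-\Phi)$ have norm at most $2\alpha$.

For the converse, change $\pi_i$ in (1). Terms with $k<i$ do not change. For $k>i$, the change of the $k$-th term is $\square V_k$ on a rectangle of agents $i,k$, and is within $\delta$ of $\square V_i$. After these replacements, the sum over $k\ge i$ telescopes to $V_i^{\pi'}-V_i^\pi$. ∎

Now fix a reward $u$, a policy $\pi$, agents $i\ne j$ and states $s\ne t$. Let $\pi(x,y)$ move agent $i$'s mixed action at $s$ a fraction $x$ toward some target, and agent $j$'s mixed action at $t$ a fraction $y$ toward some target.

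Rows $s$ and $t$ of $B_{\pi(x,y)}$ have the form $B(s,\pi)+x\beta$ and $B(t,\pi)+y\beta'$. Let $A,A'$ be the averaged advantages of the two targets under $\pi$. Put
$$p=\beta G_\pi e_s,\quad q=\beta G_\pi e_t,\quad p'=\beta'G_\pi e_t,\quad q'=\beta'G_\pi e_s,$$
$$X=\frac{x}{1+xp},\quad Y=\frac{y}{1+yp'},\quad \mu=\rho^\top G_\pi,\quad U=\mu_sqA',\quad U'=\mu_tq'A .$$
The denominators are positive by Lemma 8.

**Lemma 10.** *On the rectangle $[0,x]\times[0,y]$,*
$$\square(\rho^\top V_u)=\frac{XY\,\Lambda(X,Y)}{1-qq'XY},\qquad \Lambda(X,Y):=qq'(\mu_sAX+\mu_tA'Y)-U-U'.\tag{4}$$
*Moreover,*
$$\partial_x\partial_yV_u^{\pi(x,y)}\big|_{(0,0)}=-qA'\,G_\pi e_s-q'A\,G_\pi e_t,\tag{5}$$
$$U+U'=-\Lambda(0,0),\qquad UU'=\mu_tA'\,\partial_X\Lambda .\tag{6}$$

*Proof.* By Lemma 8, $V_u^{\pi(x,y)}=V_u^\pi+cG_\pi e_s+c'G_\pi e_t$. Rows $s,t$ of the Bellman equation give
$$(1+xp)c+xqc'=xA,\qquad yq'c+(1+yp')c'=yA'.$$
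The determinant of this system is $\det(B_{\pi(x,y)}G_\pi)\ne0$. Its solution is
$$c=\frac{X(A-qA'Y)}{1-qq'XY},\qquad c'=\frac{Y(A'-q'AX)}{1-qq'XY}.$$
Subtracting $\mu_sAX+\mu_tA'Y$ from $\mu_sc+\mu_tc'$ gives (4). The coefficients of $XY$ give (5). Equation (6) follows from the definitions. ∎

## B Proof of Theorem 1 and Corollary 2

*Proof of Theorem 1.* The implications (d)⇒(c)⇒(b) are immediate. If (b) holds, then $\rho^\top\Phi^*$ is a smooth $\rho$-potential by Lemma 9, which gives (a).

**(a)⇒(c).** Fix $i\ne j$ and let $u=r_i-r_j$. By symmetry of second derivatives, $\nabla_{\theta_i}\nabla_{\theta_j}(J_i-J_j)=0$ on an open set. By analyticity this holds for all $\theta$. Integration and continuity give $\square(\rho^\top V_u)=0$ on every rectangle in $\Pi$.

Let $\pi$ be fully mixed, so that $\mu>0$ by Assumption 1. Let agent $i$ move at state $s$ and agent $j$ at state $t$.

- If $s=t$, Lemma 8 shows that the change in $V_u$ equals the change in $\rho^\top V_u$ times the fixed vector $G_\pi e_s/\mu_s$. The mixed derivative of $V_u$ is therefore zero.
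- If $s\ne t$, equation (4) shows that the affine function $\Lambda$ vanishes identically. By (6), $U+U'=UU'=0$. Hence $qA'=q'A=0$, and the mixed derivative (5) is zero.

These directions span the tangent spaces of the two agents' policy sets. So all mixed derivatives of $V_u$ in $(\pi_i,\pi_j)$ vanish at fully mixed policies, and $\square V_u=0$ on all rectangles. By Lemma 9, $\Phi^*$ is a statewise potential.

**(c)⇒(d).** By Lemma 9, $\Phi^*$ is a statewise potential. Hence $V_i^\pi=\Phi^*(\pi)+D_i(\pi_{-i})$ for some functions $D_i$. Fix $s$ and set $g(\pi):=B(s,\pi)\Phi^*(\pi)$. For every $i$, the Bellman equation gives
$$g(\pi)=r_i(s,\pi)-B(s,\pi)D_i(\pi_{-i}).\tag{7}$$
Define the averaging operators
$$(T_ig)(\pi):=\sum_{a_i}\pi_i(a_i|s)\,g(\underline{a_i},\pi_{-i}).$$
The right side of (7) depends on $\pi_i$ only through $\pi_i(\cdot|s)$, and does so linearly. Thus $T_ig=g$ for each $i$, and
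$$g(\pi)=(T_1\cdots T_ng)(\pi)=\sum_a\pi(a|s)\,g(\underline a)=\phi^*(s,\pi).$$
This holds for all $s$, so $\Phi^*(\pi)=V_{\phi^*}^\pi$.

Finally, the difference of two stage potentials is a dummy for every agent. It has constant value and is therefore a shaping reward. Conversely, adding a shaping reward preserves stage potentials. ∎

*Proof of Corollary 2.* Let $\pi'$ differ from $\pi$ only in that agent $i$ plays $a_i$ at $s$. For any reward $u$, the averaged advantage of $a_i$ is
$$u(s,\pi')-B(s,\pi')V_u^\pi=B(s,\pi')\big(V_u^{\pi'}-V_u^\pi\big).\tag{8}$$
This vanishes for $u=r_i-\phi^*$. The updates in [19] depend on the game only through $d_\pi$ and the averaged advantages. The bound follows from $\|\Phi^*\|\le n/(1-\gamma)$ and $|B(s,a)v|\le2\|v\|$. ∎

## C Proof of Theorem 3, Corollary 4 and Theorem 5

Identify a function on $\mathcal A$ with the corresponding multilinear form in the blocks of variables $x_j\in\mathbb R^{\mathcal A_j}$.

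**Lemma 11.** *Let $b:\mathcal A\to(0,\infty)$. There is a unique smallest $K\ni i$ with $b(a)=f(a_K)g(a_{-K})$. The factor $f$ is unique up to scale and can be chosen positive. For $u:\mathcal A\to\mathbb R$, the ratio $u(x)/b(x)$ is independent of $x_i$ on mixed profiles if and only if $u(a)=f(a_K)h(a_{-K})$ for some $h$.*

*Proof.* The polynomial $b$ is homogeneous of degree one in each block. Its factors are homogeneous in each block, and degrees add. So each block occurs in exactly one irreducible factor. Let $f$ be the factor containing $x_i$, and let $K$ be its set of blocks. Unique factorization gives minimality and uniqueness. Since $f(a_K)g(a_{-K})>0$ for all $a$, the sign of $f$ is constant.

If $u=fh$, then $u/b=h/g$ does not involve $x_i$. Conversely, suppose the ratio is independent of $x_i$, and fix $a_i$. Then
$$u(x)\,b(a_i,x_{-i})=b(x)\,u(a_i,x_{-i})$$
on mixed profiles. Both sides are homogeneous of the same degree in each block, so this is a polynomial identity. The prime $f$ divides the right side. It cannot divide $b(a_i,x_{-i})$, which is nonzero and does not involve $x_i$. Hence $f$ divides $u$. Comparing degrees shows that the quotient is a multilinear form in $x_{-K}$. ∎

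Theorem 3 follows by applying the next lemma to each $r_i-\phi$.

**Lemma 12.** *The dummies for agent $i$ are exactly the rewards $B\psi+u$, where $u(s,\cdot)=0$ for $s\in\mathcal I_i$ and $u(s,a)=f_{i,s}(a_{K_{i,s}})h_s(a_{-K_{i,s}})$ for $s\notin\mathcal I_i$. The representation exists, and is unique, under the additional requirement $u_{\pi^0}=0$.*

*Proof.* **Sufficiency.** Shaping rewards are dummies, so consider $u$. Let $W=\mathcal S\setminus\mathcal I_i$ and write $V_u^\pi=Gc$. Then $c$ solves $B_\pi Gc=u_\pi$, and $B_\pi G$ has entries $b_{st}(\pi(\cdot|s))$.

No edge leads from $\mathcal I_i$ to $W$, so this invertible matrix is block triangular. Since $u$ vanishes on $\mathcal I_i$, so does $c$. The remaining coordinates are the unique solution of
$$c_s+\sum_{t\in W\setminus\{s\}}\frac{b_{st}(x)}{b_{ss}(x)}\,c_t=\frac{u(s,x)}{b_{ss}(x)},\qquad x=\pi(\cdot|s),\quad s\in W.$$
No edge $\to_i$ ends in $W$, so the coefficients do not depend on $\pi_i$. Neither does the right side, by Lemma 11. Thus $u$ is a dummy.

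**Necessity.** Take a dummy and subtract $B\psi$, where $\psi$ is its value under $\pi^0$. This is the only choice of $\psi$ for which the remainder $u$ satisfies $u_{\pi^0}=0$. Define
$$W:=\{s:A_u^\pi(s,a)\ne0\text{ for some }\pi,a\},\qquad E:=\operatorname{span}\{V_u^\pi:\pi\in\Pi\}.$$

*Step 1: generic policies.* Call $\pi$ generic if $A_u^\pi(t,\cdot)\not\equiv0$ for every $t\in W$. Advantages are rational functions of $\pi$, so generic policies are dense.

For generic $\pi$ and $t\in W$, let $\pi^t$ agree with $\pi$ except that it plays at $t$ a joint action with nonzero advantage. By Lemma 8, $V_u^{\pi^t}-V_u^\pi$ is a multiple of $G_\pi e_t$. It is nonzero, since otherwise the Bellman equation for $\pi^t$ would make that advantage zero. These $|W|$ differences are therefore linearly independent.

*Step 2: the space $E$.* For $s\notin W$ we have $u(s,a)=B(s,a)V_u^\pi$ for all $\pi,a$. Since $V_u^{\pi^0}=0$, this gives $u(s,\cdot)=0$ and $B(s,a)E=0$.

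For $v\in E$, the vector $B_{\pi^0}v$ is thus supported on $W$. So $E\subseteq\operatorname{span}\{Ge_t:t\in W\}$, and Step 1 gives equality. In particular,
$$b_{st}\equiv0\qquad(s\notin W,\ t\in W).\tag{9}$$

*Step 3: proportional Bellman equations.* Fix $s\in W$ and a generic $\pi$, and let $x=\pi(\cdot|s)$. Let $x'$ differ from $x$ only in agent $i$'s mixed action. Consider the affine functions on $E$ given by
$$\ell(v)=u(s,x)-B(s,x)v,\qquad \ell'(v)=u(s,x')-B(s,x')v .$$
By the Bellman equation, $\ell$ vanishes at $V_u^\pi$ and at $V_u^{\pi^t}$ for $t\in W\setminus\{s\}$. Replacing $x$ by $x'$ in these policies leaves their values unchanged, because $u$ is a dummy. So $\ell'$ vanishes at the same points.

By Step 1, these points affinely span a hyperplane of $E$. Along $Ge_s\in E$, the functions $\ell$ and $\ell'$ have the nonzero slopes $-b_{ss}(x)$ and $-b_{ss}(x')$. Hence
$$\ell/b_{ss}(x)=\ell'/b_{ss}(x')\quad\text{on }E .$$
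Evaluate this at $0$ and at $Ge_t$, and use the density of generic policies. We obtain
$$\frac{u(s,x)}{b_{ss}(x)}\ \text{ and }\ \frac{b_{st}(x)}{b_{ss}(x)}\ \text{ are independent of }x_i\qquad(s,t\in W).\tag{10}$$

*Step 4: conclusion.* By (9), a walk that ends in $W$ lies entirely in $W$. By (10), it contains no edge $\to_i$. Hence $W\cap\mathcal I_i=\emptyset$. The reward $u$ vanishes outside $W$, and on $W$ it has the required form by (10) and Lemma 11. ∎

*Proof of Corollary 4.* (a) The requirement $u_{\pi^0}=0$ imposes one linear condition on each $h_s$. By Lemma 12, the dummies for $i$ form a space of dimension
$$|\mathcal S|+\sum_{s\notin\mathcal I_i}(|\mathcal A_{-K_{i,s}}|-1).$$
The MPGs are the image of $(\phi,u_1,\dots,u_n)\mapsto(\phi+u_i)_i$, where $u_i$ ranges over these dummies. The kernel is a copy of the space of shaping rewards, which has dimension $|\mathcal S|$.

(b) The first statement is (3) with $\mathcal I_i=\mathcal S$. For the second, fix $i$, $a_i$ and $s\ne t$. The number $b_{st}(a_i,\pi^0_{-i})$ is a rational function of $P$ with no poles on the set of kernels.

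When all rows of $P_{\pi^0}$ are uniform, this number equals $\gamma\big(1/|\mathcal S|-P(t|s,a_i,\pi^0_{-i})\big)$, which can be nonzero. So it vanishes only on a closed null set. Outside that set $s\to_it$, because $b_{st}$ vanishes at the uniform profile. Take the union of these finitely many null sets.

(c) If transitions ignore actions, there are no edges and each $b_{ss}$ is constant. Then (3) is the classical decomposition at every state.

Conversely, by (a) with one state, the collections of one-shot potential games form a space of dimension
$$|\mathcal S|\Big(|\mathcal A|+n-1+\sum_i(|\mathcal A_{-i}|-1)\Big).$$
The dimension in (a) reaches this number only if every $\mathcal I_i$ is empty. In that case $B(s,x)G/b_{ss}(x)$ is independent of $x$, and so is $B(s,x)/b_{ss}(x)$. The entries of $B(s,x)$ sum to $1-\gamma$. Hence $b_{ss}$ is constant, and so is $P(\cdot|s,x)$. ∎

*Proof of Theorem 5.* Compute $G$ and the tables $b_{st}$ by rational linear algebra. There are $2^n\le|\mathcal A|$ sets of agents. For each set $K$, test whether $b_{ss}$ has rank one as a matrix indexed by $(a_K,a_{-K})$. This finds every $K_{i,s}$ and $f_{i,s}$.

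By Lemma 11, $s\to_it$ holds exactly when some slice $b_{st}(\cdot,a_{-K_{i,s}})$ is not a multiple of $f_{i,s}$. A graph search then gives $\mathcal I_i$. Now (3) is a linear system of polynomial size in $(\phi,\psi,h)$. With unknown weights $w_i\ge1$ on the left side, it is a linear program [10].

Given $\phi$, linear programming finds a deterministic optimal policy for the MDP with action set $\mathcal A$ and reward $\phi$. This policy belongs to $\Pi$ and maximizes $V_\phi(s)$ at every $s$. No agent can therefore improve its value at any state. ∎

## D Proof of Theorem 6

Write $\kappa=1-\gamma$.

**Part (a).** Let $\Phi$ have statewise error at most $\alpha$, normalized so that $\Phi(\pi^0)=0$. Then $\|\Phi^*-\Phi\|\le n\alpha$.

For fixed $\pi_{-i}$, each coordinate of $V_i-\Phi$ has oscillation at most $\alpha$. So $V_i^\pi-\Phi(\pi)$ is within $\alpha/2$ of some $D_i(\pi_{-i})$. For $g(\pi):=B(s,\pi)\Phi(\pi)$, identity (7) then holds up to an error $\alpha$, and $\|T_ig-g\|\le2\alpha$. The operators $T_i$ do not increase the norm, so
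$$\|T_1\cdots T_ng-g\|\le2n\alpha .$$
Also $|g(\underline a)-\phi^*(s,a)|\le2n\alpha$. Together these give $\|B_\pi\Phi(\pi)-\phi^*_\pi\|\le4n\alpha$, and hence $\|\Phi(\pi)-V_{\phi^*}^\pi\|\le4n\alpha/\kappa$.

The error of $\phi^*$ is at most $\alpha+8n\alpha/\kappa\le9n\alpha/\kappa$. Let $\alpha\downarrow\alpha_{\mathcal S}$. The equilibrium claim follows because no deviation from an optimal policy increases $V_{\phi^*}$.

**Part (b).** Let $\alpha'=9n\alpha_{\mathcal S}/\kappa$. Choose $\psi_i$ so that $u=r_i-\phi^*-B\psi_i$ has $V_u^{\pi^0}=0$. By (a) and (8), all of agent $i$'s averaged advantages for $u$ are at most $2\alpha'$ in absolute value.

Let $\pi$ play $a$ at $t$ and agree with $\pi^0$ elsewhere. Then $V_u^\pi=\big(u(t,a)/b_{tt}(a)\big)Ge_t$. Comparing the averaged advantages of $a_i$ at $s\ne t$ under $\pi$ and $\pi^0$ gives
$$|b_{st}(a_i,\pi^0_{-i})|\,\frac{|u(t,a)|}{b_{tt}(a)}\le4\alpha' .$$
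The claim follows from $b_{tt}(a)\le G(t,t)\le1/\kappa$.

**Part (c).** Let $\alpha=\alpha_\rho$, which is at most $1/\kappa$, and let $u=r_i-r_j$. By Lemma 9, $|\square(\rho^\top V_u)|\le4\alpha$ on every rectangle. At every policy we have $\|G_\pi e_s\|/\mu_s\le M$.

First consider a rectangle in which agent $i$ moves only at $s$ and agent $j$ only at $t$. If $s=t$, Lemma 8 gives $\|\square V_u\|\le4M\alpha\le4M\sqrt{\alpha/\kappa}$.

If $s\ne t$, use the notation of Lemma 10. We have
$$|q|,\ |q'|,\ \mu_s,\ \mu_t,\ 1+p,\ 1+p'\le1/\kappa,\qquad |A|,|A'|\le2/\kappa .$$
Thus $X$ and $Y$ cover $[0,\kappa]$, and $|1-qq'XY|\le2$ there. By (4), $|\Lambda|\le32\alpha/\kappa^2$ on $[\kappa/2,\kappa]^2$. Since $\Lambda$ is affine,
$$|\Lambda(0,0)|\le96\alpha/\kappa^2,\qquad|\partial_X\Lambda|\le128\alpha/\kappa^3 .$$
We also have $|U+U'|\le4/\kappa^3$. By (6),
$$(|U|+|U'|)^2\le(U+U')^2+4|UU'|\le1408\,\alpha/\kappa^5 .$$
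The mixed derivative (5) therefore has norm at most $38M\kappa^{-5/2}\sqrt\alpha$.

Apply this bound at each point of the rectangle, taking as targets the farther endpoint of each side. Each direction is then at least half a side, so the mixed derivative in the rectangle's own coordinates is at most four times the bound. Integration gives
$$\|\square V_u\|\le152M\kappa^{-5/2}\sqrt\alpha .$$
An arbitrary rectangle splits into $|\mathcal S|^2$ rectangles of the two kinds above, by changing each policy one state at a time. Lemma 9 now gives the inequality.

**Sharpness.** Take $\gamma=1/2$ and $\rho$ uniform on three states $s,t,z$, so that $M\le6$. The state $z$ is absorbing. Fix $\delta\in(0,1/2]$.

- At $s$, one action of agent 1 pays that agent $1$ and leads to $t$ with probability $2\delta$.
- At $t$, one action of agent 2 pays that agent $1$ and leads to $s$ with probability $2\delta$.

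All other rewards are zero, and all other transitions lead to $z$. If the two actions have probabilities $x$ and $y$, then $u=r_1-r_2$ satisfies
$$V_u(s)=\frac{x-\delta xy}{1-\delta^2xy},\qquad V_u(t)=\frac{-y+\delta xy}{1-\delta^2xy},\qquad J_1-J_2=\frac{x-y}{3}+O(\delta^2).$$
The function $J_1+y/3$ shows that $\alpha_\rho=O(\delta^2)$. On the unit square $|\square V_u(s)|=\delta/(1+\delta)$, so $\alpha_{\mathcal S}\ge\delta/6$ by Lemma 9. ∎

## E Proof of Theorem 7

We reduce from maximum cut in simple graphs, which is NP-hard [7]. Let the graph have $m$ vertices, Laplacian $L$, and maximum cut $C\ge1$. Since $L$ is positive semidefinite, $x^\top Ly$ ranges over $[-4C,4C]$ as $x,y$ range over $[-1,1]^m$.

**The game.** Both agents have actions $\pm1$, and $\gamma=1/2$. Play starts at $s_0$, where agent 1's action selects the state $z_1^+$ or $z_1^-$. Agent 1 has no other effect. There follow $k$ blocks. Block $\ell$ has a waiting state and two copies of the vertex set, with these transitions:

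- From $z_\ell^+$, play moves to a uniform vertex $v$ of the first copy. There, agent 2's action $a_2$ leads to vertex $w$ of the second copy with probability $(1+a_2L_{vw}/m)/m$.
- From $z_\ell^-$, play moves to the waiting state, and then to a uniform vertex of the second copy.
- At a vertex of the second copy, agent 2's action selects $z_{\ell+1}^+$ or $z_{\ell+1}^-$.

The probabilities are valid because $|L_{vw}|\le m$ and the rows of $L$ sum to zero. The states $z_{k+1}^\pm$ are absorbing. Agent 1 receives $1$ at $z_{k+1}^+$, and all other rewards are zero. There are $k(2m+3)+3$ states.

**The optimal error.** Let $x^\ell,y^\ell\in[-1,1]^m$ be agent 2's mean actions on the two copies in block $\ell$. Put $D_\ell=V_1(z_\ell^+)-V_1(z_\ell^-)$. The Bellman equation gives
$$D_{k+1}=2,\qquad D_\ell=\frac{(x^\ell)^\top Ly^\ell}{16m^3}\,D_{\ell+1}.$$
If agent 1 selects $z_1^+$ with probability $\xi$, then $V_1(s_0)=F_0(\pi_2)+\xi F(\pi_2)$, where $F=D_1/2$. The function $F$ ranges over $[-R,R]$ with $R=(C/4m^3)^k$. At all other states $V_1$ is independent of $\pi_1$, and $V_2\equiv0$.

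Some rectangle has $\square(V_1-V_2)(s_0)=2R$, so $\alpha_\rho\ge R/2$ by Lemma 9. The candidate statewise potential equal to $(\xi-\tfrac12)F/2$ at $s_0$, and to zero elsewhere, has error at most $R/2$. Together with Theorem 6(a), this gives
$$\alpha_\rho=\alpha_{\mathcal S}=R/2,\qquad R/2\le\alpha_{\rm stage}\le18R .$$

**The gap.** Since $C\le m^2$, distinct values of $C$ give values of $R$ that differ by a factor of at least $(1+m^{-2})^k\ge2^{k/m^2}$. Take $k=m^d$ with $d=\lceil4/\epsilon\rceil$. The game has polynomial size, and $|\mathcal S|^{1-\epsilon}=O(m^{d-3})$, whereas $k/m^2=m^{d-2}$. For large $m$, an estimate of any of the three errors within the stated factor therefore determines $C$. ∎
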